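# The Exact Gain from Sequential Subdata Selection for Two Weakly Separated Regression Clusters in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For clusterwise linear regression with fixed dimension and fixed parameters, IBOSS subdata is known to be rate optimal as the full data size $N$ grows. We determine how far it can be improved when the dimension $p$ is large and the clusters are hard to tell apart. We consider two clusters with a common intercept, unit error variance, standard normal covariates and a known separation $\lambda$. The goal is to estimate the direction of the slope difference with error at most $\varepsilon$. Suppose that $p\to\infty$, $\lambda^2\log N\to0$ and $\log\{p/(\lambda\varepsilon)\}\ll\log N=p^{o(1)}$. We prove that, among rules that may use the responses of the points already selected, the smallest sufficient subdata size is
$$(1+o(1))\,\frac{p\,(\log p+\varepsilon^{-2})}{4\lambda^4\log N}.$$
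A one-pass algorithm attains it. When $\varepsilon^2\log p\to0$, this is smaller by the factor $(2+o(1))\log N$ than the size needed by the best rule based on covariates alone, a class that includes IBOSS.

## 1 Introduction

Large datasets often mix subpopulations in which the response depends on the covariates in different ways. Clusterwise linear regression (CLR) is a basic model for such data. When fitting it to all $N$ points is too slow, or when responses are costly to obtain, one analyzes subdata of a much smaller size $k$.

The information-based optimal subdata selection (IBOSS) method of Wang, Yang and Stufken (2019) takes points with extreme covariate values. Liu, Stufken and Yang (2026) extended it to CLR models through the following observation. At extreme points the regression surfaces are far apart, so the information lost by not knowing the cluster labels vanishes. They deduced that IBOSS is rate optimal as $N\to\infty$, with the dimension and the parameters fixed. Related work improves the constants. Glemser and Schwabe (2023) derive D-optimal subsampling designs for linear regression. Yang et al. (2026) compute nearly optimal subdata at a given parameter value for general models, including CLR.

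This leaves open what selection can achieve when the labels stay hidden even at the most extreme points. A point is then informative mainly if it is extreme in the direction in which the clusters differ. That direction is the unknown parameter, and in high dimension a blind guess is nearly orthogonal to it. It has to be learned from the selected responses, and the cost of learning it is not visible in the Fisher information at the true parameter.

We solve this problem, including the leading constant, for two weakly separated clusters under the model and growth conditions of Section 2. Let $\lambda$ be the separation, $\varepsilon$ the required angular accuracy, and $k_0=p/(4\lambda^4\log N)$.

- With $ck_0\log p$ responses and $c<1$, no sequential rule can guarantee a squared correlation above $p^{c-1+o(1)}$ with the true direction.
- To first order, $k_0(\log p+\varepsilon^{-2})$ responses are necessary and sufficient for accuracy $\varepsilon$.
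- Every rule based on covariates alone needs at least $(1-o(1))p(\varepsilon^{-2}-1)/(2\lambda^4)$ responses. If $\varepsilon^2\log p\to0$, random sampling already attains this.

For random samples, the order $p/(\lambda^4\varepsilon^2)$ is known up to logarithmic factors (Chen, Yi and Caramanis, 2014; Kwon, Ho and Caramanis, 2021), and Mondelli and Montanari (2019) study sharp thresholds for nonzero correlation. Cui and Lu (2026) and Cui, Mignacco and Mori (2026) give exact asymptotics for classes of selection policies in classification.

The closest work on sequential rules concerns bandits with quadratic rewards, where any point of a ball may be queried. Lattimore and Hao (2021) showed that adaptivity increases the rate at which information accumulates. Huang et al. (2021) used a noisy power method, of which our algorithm is a subdata version. Rajaraman et al. (2024) separated a burn-in cost from a learning cost. These results are sharp up to logarithmic factors, whereas here the entire gain is logarithmic. Simchowitz, El Alaoui and Recht (2018) proved a geometric bound on the growth of correlation for exact matrix-vector queries. Our main contribution is a lower bound with the exact growth rate for arbitrary selection from a finite dataset.

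Section 2 describes the model and the selection rules. Section 3 presents the main results, and Section 4 gives conclusions. All proofs are in the Appendix.

## 2 Clusterwise linear regression and sequential selection

Let $z_1,\dots,z_N$ be independent $N(0,I_p)$ vectors. Independently of $z_i$, point $i$ belongs to cluster $g\in\{1,2\}$ with probability $\pi_g$, in which case
$$y_i=\beta_0+z_i^T\beta_g+e_i,\qquad e_i\sim N(0,1).$$
Put $\bar\beta=\pi_1\beta_1+\pi_2\beta_2$ and $\theta=\sqrt{\pi_1\pi_2}\,(\beta_1-\beta_2)$. Then
$$y_i=\beta_0+z_i^T\bar\beta+\xi_i\,z_i^T\theta+e_i, \tag{1}$$
where the latent variable $\xi_i$ takes two values and has mean 0 and variance 1.

We wish to estimate the direction of $\theta$. For a fixed $\pi_0\in(0,1/2]$, the parameter space is
$$\Theta=\big\{\beta_0\in\mathbb R,\ \ \bar\beta\in\mathbb R^p,\ \ \pi_0\le\pi_1\le1-\pi_0,\ \ \big|\,\|\theta\|/\lambda-1\big|\le p^{-1/4}\big\}.$$

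A *sequential rule* of size $k$ picks distinct indices $i_1,\dots,i_k$. The choice of $i_t$ may depend on all $N$ covariate vectors, on the responses already selected, and on independent randomization. We write $x_t=z_{i_t}$ and $Y_t=y_{i_t}$. A *covariate rule* is a sequential rule that ignores the responses, as IBOSS and random sampling do. An estimator is a unit vector $\hat u$ computed from all covariates, the selected responses and the randomization. There is no restriction on computing time.

Let $k_{\rm seq}(\varepsilon)$ be the smallest $k$ for which some sequential rule and estimator satisfy
$$\inf_\Theta P\{\sin\angle(\hat u,\theta)\le\varepsilon\}\ge1/2 .$$
Define $k_{\rm cov}(\varepsilon)$ in the same way for covariate rules. Throughout,
$$L=\log N,\qquad \tau^2=\lambda^2/p,\qquad k_0=\frac{p}{4\lambda^4L}.$$
The quantities $N$, $\lambda$ and $\varepsilon$ depend on $p$, subject to the following condition.

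**Condition A.** As $p\to\infty$, $\varepsilon$ stays below a constant $\varepsilon_0<1$, and
$$\lambda^2L\to0,\qquad \log\frac{p}{\lambda\varepsilon}=o(L),\qquad L=p^{o(1)} .$$

The first requirement says that the clusters overlap at every data point. The second makes the relevant subdata sizes $N^{o(1)}$. The third is a high-dimensionality condition, under which all covariate vectors have nearly the same length. An example is $\log N=(\log p)^2$ and $\lambda=\varepsilon=(\log p)^{-2}$.

The lower bounds are proved under the *symmetric prior*
$$\beta_0=0,\qquad\bar\beta=0,\qquad\pi_1=1/2,\qquad\theta\sim N(0,\tau^2I_p).$$
This prior gives $\Theta$ probability tending to one. The bounds therefore hold in the minimax sense for $\Theta$ and for every larger class.

## 3 Main results

### 3.1 Bounding the Fisher information

Under the symmetric prior, put $a=x^T\theta$. The response at $x$ has density
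$$\ell_a(y)=\cosh(ay)\,e^{-a^2/2}$$
with respect to $N(0,1)$. The score for $a$ is $y\tanh(ay)-a$. The information matrix for $\theta$ is therefore $\psi(a)xx^T$, where
$$\psi(a)=E\{y^2\tanh^2(ay)\}-a^2\le\min\{1,\ a^2(2+6a^2+a^4)\}. \tag{2}$$
The inequality follows from $|\tanh u|\le\min(1,|u|)$.

The complete information matrix, which Liu, Stufken and Yang (2026) use as a surrogate, is $xx^T$. In their setting $\psi\to1$ on IBOSS subdata. Under Condition A, $\psi\to0$ on the whole dataset, and the trace of the information at a point is about $2a^2p$.

A point selected without knowledge of $\theta$ has $a^2\approx\lambda^2$ on average, while the best points have $a^2\approx2\lambda^2L$. The potential gain is thus a factor $2L$.

### 3.2 Basic strategy

Informally, suppose that the current estimate $u$ has a small squared correlation $m^2$ with $\theta$. Selecting $hk_0$ new points with extreme values of $u^Tz$ allows one to multiply $m^2$ by about $1+h$. With small $h$, moving from $m^2\approx1/p$ to a constant takes about $k_0\log p$ responses. A further $k_0\varepsilon^{-2}$ responses then give accuracy $\varepsilon$.

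The difficulty is to show that no rule can shorten the first part. The total Fisher information does not suffice for this purpose. Even random points contribute to it, long before any correlated estimate exists. We follow the posterior mean instead, in three steps.

1. We reveal a few noisy linear functions of $\theta$, just enough to keep the posterior strongly log-concave. Fewer than $\lceil L^2\rceil$ are needed.
2. For such a posterior, one response at $x$ increases the squared length of the posterior mean, plus a small offset, by an expected factor of at most about $1+4\lambda^4H(x)/p$. Here $H$ is a function for which $Ee^{H(z)}$ is bounded when $z\sim N(0,I_p)$.
3. Any rule that selects from $N$ points satisfies $\sum_tH_t(x_t)\le(1+o(1))kL$ with high probability.

The total growth is therefore at most about $e^{k/k_0}$.

### 3.3 Main theorems

**Theorem 3.1.** *Assume Condition A and the symmetric prior. Fix $c\in(0,1)$ and $\delta>0$. For every sequential rule of size $k\le ck_0\log p$ and every estimator,*
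$$P\{\cos^2\angle(\hat u,\theta)>p^{\,c-1+\delta}\}\to0 .$$

The next theorem shows that this initial cost and the cost of accuracy add.

**Theorem 3.2.** *Assume Condition A and the symmetric prior, and fix $\eta\in(0,1)$. For every estimator, $P\{\sin\angle(\hat u,\theta)\le\varepsilon\}\to0$ in each of the following cases:*

*(a) the rule is sequential and $k\le(1-\eta)\,k_0(\log p+\varepsilon^{-2})$;*

*(b) the rule is a covariate rule and $k\le(1-\eta)\,p(\varepsilon^{-2}-1)/(2\lambda^4)$.*

The matching algorithm selects extreme points, as IBOSS does, but along a direction that it keeps updating.

**Algorithm 1.** The inputs are $\lambda$, $\varepsilon$, a constant $\eta\in(0,1/2)$ and a group size $B\ge1$. Let $\varrho$ be the expected maximum of $B$ independent $\chi^2_1$ variables. Put $n_0=p/(2\lambda^4\varrho)$ and $\omega=\lceil\log\log p\rceil$. Replace $\varepsilon$ by $\min\{\varepsilon,(\log p)^{-1/4}\}$.

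1. Fit a single linear regression by least squares to the first $\lceil n_0/\varepsilon\rceil$ points. For any point selected later, let $\tilde y$ be its residual from this fit. Draw $u$ uniformly from the unit sphere.
2. A *stage* with parameters $(h,\alpha)$ takes $n=\lceil hn_0\rceil$ unused groups of $B$ points and selects from each group the point with the largest $|u^Tz|$. Summing over these points, it computes
$$g=\frac1{2n\lambda^2\varrho}\sum(\tilde y^2-1)(u^Tz)\{z-(u^Tz)u\},$$
and replaces $u$ by $(u+\alpha g)/\|u+\alpha g\|$.
3. Run the following stages in order, and return $\hat u=u$:
   - (i) $\omega$ stages with parameters $(\omega,1)$;
   - (ii) $\lceil(1+\eta)\log p/\log(1+\eta)\rceil$ stages with parameters $(\eta,\eta)$;
   - (iii) stages $(2^j\omega,1)$ for $j=1,\dots,J$, where $J$ is the largest integer with $2^J\le(\omega\varepsilon)^{-2}$;
   - (iv) one stage with parameters $((1+\eta)\varepsilon^{-2},1)$.

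Each covariate vector is examined at most once, so selection takes $O(Np)$ operations.

**Theorem 3.3.** *Assume Condition A, and let $1\le B\le B_{\max}=\lfloor N\lambda^4/\{p(\log p+\varepsilon^{-2})\}\rfloor$. For large $p$, Algorithm 1 examines at most $N$ points and selects at most*
$$(1+2\eta)\,\frac{p(\log p+\varepsilon^{-2})}{2\lambda^4\varrho}$$
*of them. Moreover, $\inf_\Theta P\{\sin\angle(\hat u,\theta)\le\varepsilon\}\to1$.*

For $B=B_{\max}$, Condition A gives $\varrho=(2+o(1))\log B=(2+o(1))L$. For $B=1$, the algorithm uses a random sample and $\varrho=1$. Since $\eta$ is arbitrary, Theorems 3.2 and 3.3 give the following result.

**Theorem 3.4.** *Under Condition A,*
$$k_{\rm seq}(\varepsilon)=(1+o(1))\frac{p(\log p+\varepsilon^{-2})}{4\lambda^4\log N},\qquad k_{\rm cov}(\varepsilon)\ge(1-o(1))\frac{p(\varepsilon^{-2}-1)}{2\lambda^4}.$$
*In particular, $k_{\rm cov}/k_{\rm seq}\to\infty$. If also $\varepsilon^2\log p\to0$, then random sampling attains the bound on $k_{\rm cov}$, and*
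$$k_{\rm cov}(\varepsilon)/k_{\rm seq}(\varepsilon)=(2+o(1))\log N .$$

**Remark.** There is an abrupt transition at $k_0\log p$. A fixed fraction below this size, no method can guarantee a nonvanishing correlation with $\theta$. A fixed fraction above it, Algorithm 1 with suitable inputs has correlation tending to one. There is no conflict with Liu, Stufken and Yang (2026), whose optimality theorem keeps $p$ and the parameters fixed.

## 4 Conclusions and future work

For two weakly separated clusters in the regime of Condition A, every rule based on covariates alone has minimax efficiency tending to zero relative to sequential selection. Extreme points remain the right ones to select, provided that the direction is learned along the way. Theorem 3.4 gives the exact cost of learning it and the exact limit of the improvement.

The results are asymptotic, and we have not studied finite-sample performance. The algorithm uses the error variance, the covariate distribution and $\lambda$. Three extensions remain open here: separations with $\lambda^2\log N$ of constant order, the exact threshold when $N$ is a fixed power of $p$, and models with different intercepts or more than two clusters.

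## Appendix A. The information in selected subdata

Condition A holds throughout, and $p$ is taken sufficiently large. Except in the proof of Theorem 3.3, we use the symmetric prior and write $a_t=x_t^T\theta$. "With high probability" means with probability tending to one. The letter $C$ denotes absolute constants, and $\gamma=N(0,I_p)$.

We use the following standard facts. For (F1) and (F3), see Boucheron, Lugosi and Massart (2013).

- **(F1)** A $K$-Lipschitz function of a standard normal vector is sub-Gaussian about its mean with variance proxy $K^2$. If $\gamma(A)\ge1/2$, then $\gamma\{\operatorname{dist}(x,A)>u\}\le e^{-u^2/2}$. An $n\times p$ standard normal matrix has expected operator norm at most $\sqrt n+\sqrt p$.
- **(F2)** A nonnegative supermartingale started at 1 ever exceeds $u$ with probability at most $1/u$.
- **(F3)** $E_Qf\le \mathrm{KL}(Q\|Q_0)+\log E_{Q_0}e^f$.
- **(F4)** Call a law *$\sigma^2$-concave* if it has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq\sigma^{-2}I$. Then $\operatorname{Var}f\le\sigma^2E\|\nabla f\|^2$ (Brascamp and Lieb, 1976). Applying this to exponential tilts shows that $v^T\theta$ is sub-Gaussian about its mean with variance proxy $\sigma^2\|v\|^2$.

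**Lemma A.1.** *The following event $\mathcal E$ has high probability: $\|\theta\|=(1+o(1))\lambda$; for all $i$,*
$$\|z_i\|\le\sqrt p+2\sqrt L,\qquad (z_i^T\theta)^2\le2L\|\theta\|^2,\qquad y_i^2\le3L;$$
*and, for all index sets $S$ and all unit vectors $v$,*
$$\sum_{i\in S}(z_i^Tv)^2\le2p+10|S|L,\qquad \sum_{i}(z_i^Tv)^2\,1\{(z_i^Tv)^2>20L\}\le4p. \tag{3}$$

*Proof.* The claims before (3) follow from (F1), normal tail bounds and a union bound. By (F1), a given set of $n$ rows has operator norm above $\sqrt p+\sqrt n+2\sqrt{nL}$ with probability at most $N^{-2n}$. A union bound gives the first part of (3). For the second, take $S=\{i:(z_i^Tv)^2>20L\}$, so that $10|S|L$ is at most half of the sum. ∎

**Lemma A.2.** *Let $U$ consist of $\theta$ and further randomness independent of the data. Let $H_t(x)$ be a function of $x$, $U$ and $(x_s,Y_s)_{s<t}$ such that $\int e^{H_t}d\gamma\le C_0$ for all values of the other arguments. For every sequential rule,*
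$$P\Big\{\sum_{t\le k}H_t(x_t)>k(L+\log C_0+1)\Big\}\le e^{-k}.$$

*Proof.* Along any fixed sequence of distinct indices, successive conditioning gives $E\exp\sum_tH_t(x_t)\le C_0^k$. Apply Markov's inequality and a union bound over the at most $N^k$ sequences. ∎

In particular, suppose that $k\to\infty$ and that the unit vectors $v_t$ are functions of $U$ and $(x_s,Y_s)_{s<t}$. Taking $H_t(x)=(x^Tv_t)^2/4$ gives, with high probability,
$$\sum_{t\le k}(x_t^Tv_t)^2\le5kL. \tag{4}$$

The next lemma is a high-probability form of the van Trees argument (see Gill and Levit, 1995). Put
$$\mathcal J=\frac{2\tau^2}{p}\sum_{t\le k}a_t^2\|x_t\|^2 .$$

**Lemma A.3.** *Suppose that $k\to\infty$, $k\le p/(\lambda^4\varepsilon^2)$ and $E\mathcal J=O(\varepsilon^{-2})$. Suppose also that $1+\mathcal J\le(1-\eta)\varepsilon^{-2}$ with high probability, for a fixed $\eta>0$. Then $P\{\sin\angle(\hat u,\theta)\le\varepsilon\}\to0$ for every estimator.*

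*Proof.* Given the covariates and the randomization, consider the joint log density of $\theta$ and the first $t$ responses. Its gradient in $\theta$ is $(p/\lambda)S_t$, where
$$S_t=-\theta/\lambda+\sum_{s\le t}\Delta_s,\qquad \Delta_s=\frac\lambda p\{Y_s\tanh(a_sY_s)-a_s\}x_s .$$
This is a martingale when $\theta$ is included in the initial $\sigma$-field. By (2), $\psi(a)\le9a^2$, so $E\|S_k\|^2=O(\varepsilon^{-2})$.

Let $t^*$ be the first time at which $\|S_t\|>1/\varepsilon$, or $k$ if there is none. On $\mathcal E$, (2) bounds the compensator of $\|S_t\|^2$ by $(1+o(1))\mathcal J$. We have $|y\tanh(ay)-a|\le|a|(1+y^2)$. Hence, on $\mathcal E$ and by (4), the conditional variances of the increments of $\|S_t\|^2$ up to $t^*$ sum, with high probability, to at most
$$C\sum_{t\le t^*}\Big\{\frac{\lambda^2}{p^2}a_t^2(x_t^TS_{t-1})^2+\frac{\lambda^4}{p^2}\Big\}\le\frac{Ck\lambda^4L^2}{p^2\varepsilon^2}\le\frac{CL^2}{p\,\varepsilon^4}=o(\varepsilon^{-4}).$$
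Stopping before this bound is exceeded and using Chebyshev's inequality shows that the martingale part is $o_P(\varepsilon^{-2})$. So, with high probability, $\|S_{t^*}\|^2\le(1-\eta/2)\varepsilon^{-2}$, which also forces $t^*=k$.

Let $Q=I-\hat u\hat u^T$. Let $w$ be the function of $\|Q\theta\|$ that equals 1 up to $(1+\eta/10)\varepsilon\lambda$, equals 0 from $(1+\eta/5)\varepsilon\lambda$ on, and is linear in between. The bounded Lipschitz field $\theta\mapsto wQ\theta$ has divergence at least $(p-1)w-C/\eta$. Integration by parts in $\theta$ gives
$$(p-1)Ew-C/\eta\le-\frac p\lambda E(w\,S_k^TQ\theta)\le p(1+\eta/5)\,E(w\,\varepsilon\|S_k\|).$$
By the previous paragraph and the Cauchy–Schwarz inequality, the last expectation is at most $\sqrt{1-\eta/2}\,Ew+o(1)$. Since $(1+\eta/5)\sqrt{1-\eta/2}<1$, we get $Ew\to0$. On $\mathcal E$, the event $\sin\angle(\hat u,\theta)\le\varepsilon$ implies $w=1$. ∎

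## Appendix B. The proofs of the main results

Two lemmas are needed for Theorem 3.1. Fix $\eta\in(0,1/10)$ and put $\sigma^2=\tau^2/(1-3\eta)$. For a law $\Pi$ of $\theta$ with mean $\mu$, define
$$\Lambda=\|\mu\|^2+L^4\sigma^2,\qquad \mathcal C=\{x:\ \|x\|^2\le(1+\eta)p,\ \ |x^T\mu|\le6\lambda\sqrt L\}.$$

**Lemma B.1.** *Let $\Pi$ be $\sigma^2$-concave on $\{\|\theta\|\le2\lambda\}$, and let $\mu'$ be the posterior mean after one response at $x$. There is a function $H\ge0$, determined by $\Pi$, such that $\int e^Hd\gamma\le C_\eta$ and*
$$E\|\mu'-\mu\|^2\le(1+C\eta)\frac{4\lambda^4}{p}\,\Lambda\,H(x)\qquad\text{for all }x\in\mathcal C .$$
*Here $C_\eta$ depends only on $\eta$.*

*Proof.* Regard $\ell_a$ as an element of $L^2(N(0,1))$, where $\langle\ell_a,\ell_b\rangle=\cosh(ab)$. Let
$$F(x)=\|\operatorname{Cov}_\Pi(\theta,\ell_{x^T\theta})\|,$$
with the Hilbert–Schmidt norm. Write $a=x^T\theta$. By Bayes' formula, $\mu'-\mu=\operatorname{Cov}_\Pi(\theta,\ell_a(y))/E_\Pi\ell_a(y)$, and the denominator is the density of $y$. For $x\in\mathcal C$ it is at least $\exp(-E_\Pi a^2/2)=1-o(1)$. Therefore
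$$E\|\mu'-\mu\|^2\le(1+o(1))F(x)^2. \tag{5}$$
By (F4), $\operatorname{Cov}\theta\preceq\sigma^2I$ and $E\theta\theta^T\preceq\Lambda I$. Hence any Hilbert-space-valued $\Phi(\theta)$ satisfies
$$\|\operatorname{Cov}(\theta,\Phi)\|^2\le\sigma^4E\|\nabla\Phi\|^2,\qquad \|\operatorname{Cov}(\theta,\Phi)\|^2\le p\sigma^4\sup_{\|T\|=1}E\|\nabla\langle T,\Phi\rangle\|^2. \tag{6}$$
The first bound follows by summing over the coordinates of $\Phi$, and the second by summing over those of $\theta$. Each uses the Cauchy–Schwarz inequality and then (F4).

*Step 1: $F$ is Lipschitz on $\mathcal C$.* For a unit vector $v$, the derivative of the covariance in direction $v$ is $\operatorname{Cov}(\theta,(v^T\theta)\ell_a')$. By (6), its squared norm is at most
$$\sigma^4E\big(\|\ell_a'\|+\|x\|\,|v^T\theta|\,\|\ell_a''\|\big)^2 .$$
Differentiating $\cosh(ab)$ gives
$$\|\ell'_a\|^2=\sinh a^2+a^2\cosh a^2\le2a^2e^{a^2},$$
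$$\|\ell_a''\|^2=(2+a^4)\cosh a^2+4a^2\sinh a^2\le2e^{3a^2}.$$
For $x\in\mathcal C$, the variable $a$ has mean $O(\lambda\sqrt L)=o(1)$ and variance proxy at most $2\lambda^2$. Thus $E\|\ell_a'\|^2\le C\lambda^2L=o(p\Lambda)$ and $E(e^{3a^2}-1)^2=o(1)$. Since $E(v^T\theta)^4\le C\Lambda^2$, we also have $E\{(v^T\theta)^2\|\ell_a''\|^2\}\le(2+o(1))\Lambda$. The set $\mathcal C$ is convex, so $F$ is $K$-Lipschitz on it, with
$$K^2=2(1+2\eta)\sigma^4p\Lambda .$$

*Step 2: $\int F^2d\gamma\le CK^2$.* Let $\theta'$ be an independent copy of $\theta$. Put $\rho=\theta^T\theta'$ and $\nu=\|\theta\|^2\|\theta'\|^2$. A bivariate normal integral gives
$$\int\cosh(x^T\theta\cdot x^T\theta')\,d\gamma(x)=\frac12\sum_\pm\{(1\pm\rho)^2-\nu\}^{-1/2}=\sum_{i,j\ge0}c_{ij}\nu^i\rho^{2j},$$
where $c_{ij}=4^{-i}\binom{2i}{i}\binom{2i+2j}{2j}\le4^{i+j}$. The series converges uniformly because $\lambda\to0$. Multiplying by $(\theta-\mu)^T(\theta'-\mu)$ and taking expectations yields
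$$\int F^2d\gamma=\sum_{i+j\ge1}c_{ij}\,\big\|\operatorname{Cov}(\theta,\|\theta\|^{2i}\theta^{\otimes2j})\big\|^2 .$$

Put $n=i+j$. If $j=0$, the first bound in (6) shows that the squared norm is at most $4n^2(2\lambda)^{4n-2}\sigma^4$. If $j\ge1$ and $T$ is a symmetric tensor of unit norm, then
$$\big\|\nabla\big(\|\theta\|^{2i}\langle T,\theta^{\otimes2j}\rangle\big)\big\|\le2n(2\lambda)^{2n-2}\|T(\theta,\cdot,\dots,\cdot)\|,$$
and $E\|T(\theta,\cdot,\dots,\cdot)\|^2\le\Lambda$. Now use the second bound in (6). As $4\lambda^2\le p\Lambda$, in both cases the squared norm is at most $4n^2(2\lambda)^{4n-4}\sigma^4p\Lambda$. Summation proves the claim.

*Step 3.* We have $\gamma(\mathcal C)\to1$. By Step 2 and Markov's inequality, $A=\{x\in\mathcal C:F(x)\le CK\}$ has measure at least $1/2$ for a suitable $C$. By Step 1, $F(x)\le K\{C+\operatorname{dist}(x,A)\}$ on $\mathcal C$. Hence (F1) shows that
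$$H=(1-\eta)F^21_{\mathcal C}/(2K^2)$$
satisfies $\int e^Hd\gamma\le C_\eta$. Substituting in (5) and using $\tau^4p=\lambda^4/p$ completes the proof. ∎

For Theorem 3.1 we may assume that $k=\lfloor ck_0\log p\rfloor$, since extra responses can be ignored. Condition A then gives
$$pL\log L\le k\le N,\qquad k\lambda^4=o(p). \tag{7}$$
Put $r_0=\lceil L^2\rceil$ and
$$M_t=\sum_{s\le t}(Y_s^2-1)x_sx_s^T .$$
The Hessian of the log-likelihood is $\sum_{s\le t}\{Y_s^2\operatorname{sech}^2(Y_sx_s^T\theta)-1\}x_sx_s^T$, which is at most $M_t$ in the Loewner order for every $\theta$. The next lemma shows that $M_t$ is large in few directions. Its first step uses the variational method of Catoni and Giulini (2017).

**Lemma B.2.** *With high probability, there are no orthonormal vectors $v_1,\dots,v_{r_0}$ and times $t_1,\dots,t_{r_0}\le k$ such that, for every $j$,*
$$\sum_{s\le t_j}a_s^4\le p\qquad\text{and}\qquad\tau^2v_j^TM_{t_j}v_j>\eta .$$

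*Proof.* Let $q(u)=\min(u^2,L)$ and $\Gamma(v)=\sum_{s\le k}q(x_s^Tv)^2$.

*Step 1: each such $v_j$ has $\Gamma(v_j)\ge\eta^2p/(C\lambda^4)$.* Let $\vartheta=6\lambda^2/\eta$. For $w,w'\in\mathbb R^p$, let $f_s$ be $\vartheta$ times the product $(x_s^Tw)(x_s^Tw')$ truncated to $[-100L,100L]$. Then $|f_s|\le1/4$. Given $\theta$, the covariates and the past,
$$\log Ee^{f_s(Y_s^2-1)}=-f_s-\tfrac12\log(1-2f_s)+\frac{f_sa_s^2}{1-2f_s}\le3f_s^2+a_s^4 .$$
So $\exp\sum_{s\le t}\{f_s(Y_s^2-1)-3f_s^2-a_s^4\}$ is a supermartingale. Average it over independent $w,w'\sim N(0,I/p)$. By (F2), the average stays below $e^p$ with high probability.

Let $E_v$ denote expectation over independent $w,w'\sim N(v,I/p)$. For a unit vector $v$, this law has divergence $p$ from the previous one. By (F3), simultaneously for all unit $v$ and all $t$,
$$\sum_{s\le t}(Y_s^2-1)E_vf_s\le3\sum_{s\le t}E_vf_s^2+\sum_{s\le t}a_s^4+2p. \tag{8}$$

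Work on $\mathcal E$ and write $u=x_s^Tv$. Under $E_v$, the variables $x_s^Tw$ and $x_s^Tw'$ are independent normals with mean $u$ and variance at most 2. Hence $E_vf_s^2\le C\vartheta^2\{1+q(u)^2\}$.

If $u^2\le20L$, truncation requires a deviation of at least $5\sqrt L$, so $|E_vf_s/\vartheta-u^2|\le N^{-2}$. If $u^2>20L$, this difference is at most $6u^2$. By (3), the differences sum to at most $25p$. Thus, when $\sum_{s\le t}a_s^4\le p$, (8) gives
$$\tau^2v^TM_tv\le\frac\eta2+\frac{C\lambda^4}{\eta p}\{k+\Gamma(v)\}+75\lambda^2L .$$
The claim follows from (7) and $\lambda^2L\to0$.

*Step 2: every orthonormal $r_0$-tuple has $\min_j\Gamma(v_j)\le Ck$.* For the matrix $X$ with rows $x_s^T$, let $\Xi(X)$ be the supremum of $\{\sum_j\Gamma(v_j)\}^{1/2}$ over such tuples. Since $q$ is $2\sqrt L$-Lipschitz, both $\Xi$ and each $\sqrt{\Gamma(v)}$ are $2\sqrt L$-Lipschitz in $X$ for the Frobenius norm.

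First let $X$ be standard normal. Then $E\sqrt{\Gamma(v)}\le\sqrt{3k}$. The unit sphere has an $L^{-1/2}$-net of size at most $(3\sqrt L)^p$, and moving $v$ to the net changes $\sqrt{\Gamma(v)}$ by at most $2\|X\|_{\rm op}$. By (F1) and (7),
$$E\sup_v\sqrt{\Gamma(v)}\le C\sqrt{k+pL\log L}\le C\sqrt k .$$
Hence $E\,\Xi\le C\sqrt{r_0k}$. By (F1), $\Xi$ exceeds its mean by $4L\sqrt k$ with probability at most $N^{-2k}$. A union bound over all index sequences shows that, with high probability, the selected matrix has $\Xi^2\le Cr_0k$. This proves the claim.

Since $k=o(p/\lambda^4)$, the two steps together exclude the vectors in the statement. ∎

**Proof of Theorem 3.1.** Condition the prior on $\|\theta\|\le2\lambda$, which changes all probabilities by $o(1)$. We give the estimator auxiliary normal observations, a device familiar from stochastic localization (Eldan, 2013).

After the $t$th response, repeat the following for as long as possible. Choose, as a measurable function of $M_t$ and the directions chosen so far, a unit vector $v$ that is orthogonal to those directions and has $\tau^2v^TM_tv>\eta$. Reveal $v^T\theta$ plus independent normal noise of variance $\tau^2/N^3$.

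Let $r$ be the current number of auxiliary observations, and let $Q$ be the projection onto their directions. Let $\Pi$ be the current posterior, given all covariates, the randomization and all observations. The choices made depend only on observed quantities. So $\Pi$ is proportional to the prior times the likelihoods of the selected responses and the auxiliary observations. In particular, it does not involve the unselected covariates.

An *update* is one response or one auxiliary observation. Stop early as soon as

- (a) a response with $Y_t^2>3L$ has been observed,
- (b) the next selected point lies outside the current set $\mathcal C$, or
- (c) $r=r_0$.

Let $T\le k$ be the number of responses processed.

*Every update starts from a $\sigma^2$-concave posterior.* The negative Hessian of the log posterior is at least $\tau^{-2}(I+N^3Q-\tau^2M_t)$. Before stopping, each response changes $\tau^2M_t$ by at most $6\lambda^2L\le\eta$ in operator norm. In particular, $\|\tau^2M_t\|_{\rm op}\le N$. Once the auxiliary observations at time $t$ are complete, every unit vector $w$ satisfies
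$$\tau^2w^TM_tw\le\eta+3N\|Qw\|\le2\eta+N^3\|Qw\|^2 .$$
The next response adds at most $\eta$ to the left side, and further auxiliary observations only enlarge $Q$. This proves the claim. The same argument covers the final posterior if there is no early stop.

*The posterior mean stays small.* The mean $\mu$ is a martingale, so an update increases $\Lambda$ by $E\|\mu'-\mu\|^2$ in conditional expectation. For the $t$th response, Lemma B.1 bounds this increase in terms of a function $H_t$. Set $H_t=0$ after stopping.

For an auxiliary observation, (F3) and (F4) give $\|\mu'-\mu\|^2\le2\sigma^2\mathrm{KL}(\Pi'\|\Pi)$, where $\Pi'$ is the new posterior. The expected divergence is the mutual information of a normal channel, which is at most $\frac12\log(1+N^3\sigma^2/\tau^2)\le2L$. The expected increase is therefore at most $4\Lambda/L^3$. It follows that
$$\Lambda\exp\Big\{-(1+C\eta)\frac{4\lambda^4}p\sum_{s\le t}H_s(x_s)-\frac{4r}{L^3}\Big\}$$
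is a supermartingale, started at $L^4\sigma^2$.

Lemma A.2 applies with the auxiliary noise included in $U$. Together with (F2), it shows that with high probability, at all times up to stopping,
$$\Lambda\le L^5\sigma^2\exp\{(1+C\eta)(1+o(1))\,c\log p+1\}\le\lambda^2p^{\,c-1+C_1\eta}. \tag{9}$$
Here $C_1$ is an absolute constant. Choose $\eta$ so that $C_1\eta<\min(\delta,1-c)$.

*With high probability there is no early stop.* Let $\mu_{t-1}$ be the mean just before the $t$th response. The event $\mathcal E$ excludes (a) and any violation of the norm condition in (b). By (F4) and a union bound, with high probability $|x_t^T(\theta-\mu_{t-1})|\le3\lambda\sqrt L$ for every selected point that is reached. On $\mathcal E$ we have $|a_t|\le3\lambda\sqrt L$, so (b) is excluded.

The event $\{t\le T\}$ is determined before the $t$th response. By (F4) and (7),
$$E\sum_{t\le T}\{x_t^T(\theta-\mu_{t-1})\}^4\le Ck\lambda^4=o(p).$$
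By the definition of $\mathcal C$, (4) and (9), with high probability
$$\sum_{t\le T}(x_t^T\mu_{t-1})^4\le36\lambda^2L\cdot5kL\cdot\lambda^2p^{\,c-1+C_1\eta}=o(p).$$
Hence $\sum_{t\le T}a_t^4\le p$ with high probability, and Lemma B.2 excludes (c). So, with high probability, there is no early stop and
$$\sum_{t\le k}a_t^4\le p. \tag{10}$$

Finally, the posterior expectation of $(\hat u^T\theta)^2$ is at most $\Lambda$. The theorem follows from (9), Markov's inequality and $\|\theta\|/\lambda\to1$ in probability. ∎

**Proof of Theorem 3.2.** In both cases we may take $k$ to be the integer part of its upper bound. Then $k\to\infty$ and $k\le p/(\lambda^4\varepsilon^2)$.

*Case (a).* By passing to subsequences, it suffices to treat two situations. If $\varepsilon^{-2}\le(\eta/2)\log p$, then $k\le(1-\eta/2)k_0\log p$. Since $\varepsilon\le\varepsilon_0<1$, Theorem 3.1 gives the result.

Now suppose that $\varepsilon^{-2}>(\eta/2)\log p$, and let $k_1=\lfloor(1-\eta)k_0\log p\rfloor$. Apply (10) to the first $k_1$ selections. With high probability,
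$$2\tau^2\sum_{t\le k_1}a_t^2\le2\tau^2\sqrt{k_1p}\le\sqrt{(\log p)/L}=o(1).$$
On $\mathcal E$, each later point contributes at most $(1+o(1))/k_0$ to $\mathcal J$. Since $\varepsilon\to0$, with high probability
$$1+\mathcal J\le1+o(1)+(1+o(1))(k-k_1)/k_0\le(1-\eta/2)\varepsilon^{-2}.$$
Also $E\{\max_i(z_i^T\theta)^2\max_i\|z_i\|^2\}\le C\lambda^2Lp$, so $E\mathcal J\le Ck/k_0=O(\varepsilon^{-2})$. Lemma A.3 gives the result.

*Case (b).* The matrix $V=\sum_tx_tx_t^T$ is independent of $\theta$. By Lemma A.1, with high probability $\operatorname{tr}V\le(1+o(1))kp$ and $\|V\|_{\rm op}\le2p+10kL=o(kp)$. Given such a $V$, the sum $\sum_ta_t^2=\theta^TV\theta$ has mean at most $(1+o(1))k\lambda^2$. Its variance is at most $2\tau^4\|V\|_{\rm op}\operatorname{tr}V=o(k^2\lambda^4)$. Therefore
$$1+\mathcal J\le1+(1+o_P(1))\frac{2k\lambda^4}{p}\le\{1-\eta(1-\varepsilon_0^2)+o_P(1)\}\varepsilon^{-2}.$$
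Moreover, $E\mathcal J=(2\tau^4/p)\sum_tE\|x_t\|^4=O(\varepsilon^{-2})$. Lemma A.3 again gives the result. ∎

**Proof of Theorem 3.3.** Constants may now depend on $\pi_0$, and all estimates are uniform over $\Theta$.

*Size.* The replacement of $\varepsilon$ adds at most $\sqrt{\log p}$ to $\varepsilon^{-2}$. There are $O(\log(p/\varepsilon))=o(p)$ stages. Apart from rounding, the number of selected points is at most
$$n_0\Big\{\frac1\varepsilon+\omega^2+\frac{\eta(1+\eta)\log p}{\log(1+\eta)}+\eta+\frac2{\omega\varepsilon^2}+\frac{1+\eta}{\varepsilon^2}\Big\}.$$
Since $\eta/\log(1+\eta)\le1+\eta/2$, this gives the stated size. Since $\varrho\ge1$ and $B\le B_{\max}$, at most $N$ points are examined.

*The least squares fit.* Put $b=\theta/\|\theta\|$ and $\kappa=\|\theta\|^2/\lambda^2$. By (1), later points have
$$\tilde y=d_0+z^Td+\xi z^T\theta+e,$$
where $(d_0,d)$ is minus the estimation error of the fit. That fit uses $n\ge n_0/\varepsilon\gg p$ points. With high probability its Gram matrix is at least $(n/2)I$, and all conditional error variances $1+(z_i^T\theta)^2$ are at most 2.

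Given such covariates, $(d_0,d)$ has mean zero and covariance at most $(4/n)I$. Also $1/n=o(\varepsilon\lambda^2/p)$, because $\lambda^2\varrho\to0$. We may therefore condition on a fit with
$$d_0^2+\|d\|^2=o(\varepsilon\lambda^2),\qquad(b^Td)^2=o(\varepsilon\lambda^2/p). \tag{11}$$

*One stage.* Condition on $u$, and choose the sign of $b$ so that $m=u^Tb\ge0$. Put $s^2=1-m^2$ and $D=s^2/m^2=\tan^2\angle(u,\theta)$. Assume that $m\ge\varepsilon/\sqrt p$.

A selected point is $z=Ru+W$, where $W\sim N(0,I-uu^T)$ is independent of $R$. The variable $R$ is symmetric with $ER^2=\varrho$. By (F1), each fixed moment of $R/\sqrt\varrho$ is bounded. Since $E(\tilde y^2\mid z)=1+(d_0+z^Td)^2+(z^T\theta)^2$,
$$Eg=\kappa m(b-mu)+\lambda^{-2}(u^Td)\{d-(u^Td)u\}.$$
By (11), the second term has norm $o(\varepsilon)$, and its inner product with $b$ is $o(m)$.

Let $\mathcal V$ be a plane in $u^\perp$ that contains the projections of $b$ and $d$ onto $u^\perp$. Write
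$$g=\kappa m(b-mu)+\zeta+g_2,\qquad\zeta\in\mathcal V,\quad g_2\perp u,\quad g_2\perp\mathcal V .$$
Each fixed moment of $\tilde y-e$ tends to zero, so
$$E\|\zeta-E\zeta\|^2\le \frac{C}{n\lambda^4\varrho}\le \frac{C}{hp}.$$
The residual $\tilde y$ depends on $W$ only through its component in $\mathcal V$. Hence $\|g_2\|^2$ is the product of $(2n\lambda^2\varrho)^{-2}\sum(\tilde y^2-1)^2R^2$ and an independent $\chi^2_{p-3}$ variable. The summands have mean $(2+o(1))\varrho$ and variance $O(\varrho^2)$. Also $n\ge p$ and $h\le2\varepsilon^{-2}$.

Fix a constant $\iota>0$ that is small relative to $\eta$. By Chebyshev's inequality,
$$\|g_2\|^2\le(1+\iota)/h,\qquad\|\zeta\|\le\iota/\sqrt h,\qquad|b^T\zeta|\le\iota m,$$
except with probability at most
$$\frac C{\iota^2p}\Big(1+\frac{1+D}h\Big). \tag{12}$$
On this event, $b^T(u+\alpha g)\ge(1-2\iota)m(1+\alpha s^2)$. The part of $u+\alpha g$ orthogonal to $b$ has squared norm at most
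$$\big(s|1-\alpha\kappa m^2|+\alpha\iota/\sqrt h\big)^2+\alpha^2(1+\iota)/h .$$
The new value $D'$ of $D$ therefore satisfies
$$D'\le(1+C\iota)\,\frac{D(1-\alpha\kappa m^2)^2+(1+D)\alpha^2/h}{(1+\alpha s^2)^2}. \tag{13}$$

We have $|1-\kappa m^2|\le s^2+3p^{-1/4}$ and $s^2/(1+s^2)\le1/2$. Thus (13) gives
$$D'\le D/3+2/h\qquad\text{if }\alpha=1\text{ and }h\ge\omega. \tag{14}$$
If $\alpha=h=\eta$ and $D\ge1/\iota$, then $s^2\ge1-\iota$, and (13) gives $D'\le(1+C\iota)D/(1+\eta)$. Bounding (13) directly when $D<1/\iota$, we obtain
$$D'\le\max\{(1+\eta)^{-1/(1+\eta)}D,\ 3/\iota\}\qquad\text{if }\alpha=h=\eta. \tag{15}$$

*The four phases.* With high probability, initially $D\le p\sqrt\omega$. As long as no stage fails, (14) and (15) preserve this bound, which implies $m\ge\varepsilon/\sqrt p$.

In phase (i), (14) gives $D\le3^{-j}p\sqrt\omega+3/\omega$ after $j$ stages. The probabilities (12) sum to $O(\omega^{-1/2})$, and the phase ends with $D=o(p)$.

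In phase (ii), the bound on $D$ from (15) decreases geometrically from $o(p)$ and has reached $3/\iota$ by the end. The probabilities (12) sum to $o(1)$. From then on $D$ stays bounded, so the remaining $o(p)$ stages also have total failure probability $o(1)$.

In phase (iii), put $h_j=2^j\omega$. Then (14) gives $h_jD_j\le\frac23h_{j-1}D_{j-1}+2$. Since $2^J\ge\sqrt{\log p}/(2\omega^2)$,
$$h_JD_J\le6+(2/3)^J\,3\omega/\iota\le7 .$$
Hence $D\le14\omega\varepsilon^2$ at the end of this phase.

In phase (iv), (13) and $\varepsilon^2\le(\log p)^{-1/2}$ give
$$D'\le(1+C\iota)\Big\{D(D+3p^{-1/4})^2+\frac{(1+D)\varepsilon^2}{1+\eta}\Big\}\le\frac{1+C\iota+o(1)}{1+\eta}\,\varepsilon^2\le\varepsilon^2 .$$
Since $\sin^2\angle(\hat u,\theta)\le D'$, the proof is complete. ∎
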